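\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{SPARSE MULTIPATH CHANNELS OF UNBOUNDED CAPACITY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The capacity of a noncoherent multipath fading channel is known to be
unbounded in the transmit power if the path variances decay faster
than exponentially. A strictly weaker sufficient condition is derived,
together with a second one for sparse channels whose variances decay
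slower than exponentially. For the following random channels the
question is settled completely. Let each delay $\ell\geq1$
independently carry a path with probability $\ell^{d-1}$, $0<d\leq1$,
and let that path have variance $\exp(-\ell^\gamma)$, $\gamma>0$. Then
capacity is almost surely unbounded if $\gamma>1$ or
$2d\leq\gamma<1$, and almost surely bounded otherwise. The paths are
assumed to fade independently, with normalized entropy rates that are
bounded from below.
\end{abstract}

\section{Introduction}
We ask for which multipath fading channels capacity tends to infinity
with the signal-to-noise ratio (SNR). The setting is noncoherent: the
terminals know the law of the path gains but not their values.

With a single path of finite entropy rate, capacity grows like
$\log\log\SNR$, as shown by Lapidoth \& Moser \cite{LM03}. With
infinitely many paths it may saturate. Koch \& Lapidoth proved that
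it does so if the ratios of consecutive path variances stay away from
zero \cite{KLbounded}, and that it does not if the variances decay
faster than exponentially in the delay \cite{KLunbounded}. These two
conditions reappear in the journal paper \cite{KL10}, and we know of
no published improvement of them. For a related channel, Koch,
Lapidoth \& Sotiriadis \cite{KLS07} observed that irregular variances
can lead to either behavior.

The two conditions leave out every channel that has infinitely many
paths, has infinitely many empty delays, and does not decay faster
than exponentially. In this paper we show that for such channels the
decay rate alone does not decide the matter. We first weaken the
condition of \cite{KLunbounded} by charging only for those ranges of
delays that contain many paths. We then show that, under a strictly
concave envelope of the log-attenuation, isolated late echoes can
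carry an unbounded rate. We finally prove a converse for randomly
placed paths, which matches the direct results for all power laws. In
particular, when the paths are placed at random and sparsely enough,
capacity is bounded for exponential decay, but unbounded both for
faster decay and for slightly slower, stretched-exponential decay.

\subsection{Channel Model}
We use the model of \cite{KLunbounded}. Write $\NN=\{1,2,\ldots\}$ and
$\NN_0=\NN\cup\{0\}$. Complex inputs $x_1,x_2,\ldots$ produce the
outputs
\begin{equation}
  Y_k=\sum_{\ell=0}^{k-1}H_k^{(\ell)}x_{k-\ell}+Z_k,\qquad k\in\NN.
\end{equation}
The noise $\{Z_k\}$ is white, circularly-symmetric Gaussian of
variance $\sigma^2>0$. The gain $\{H_k^{(\ell)},\,k\in\NN\}$ at delay
$\ell$ is a stationary complex process, not necessarily Gaussian, with
mean zero, variance $\alpha_\ell$, and differential entropy rate
$h_\ell$. The gain processes, the noise, and the input sequence are
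mutually independent. We call
$\cL\triangleq\{\ell\in\NN_0:\alpha_\ell>0\}$ the set of paths and
assume throughout that
\begin{equation}\label{eq:assume}
  \alpha_0>0,\qquad
  \alpha\triangleq\sum_{\ell\geq0}\alpha_\ell<\infty,\qquad
  \eta\triangleq\inf_{\ell\in\cL}(h_\ell-\log\alpha_\ell)>-\infty.
\end{equation}
The last condition is implied by the condition
$\inf_{\ell\in\cL}h_\ell>-\infty$ stated in \cite{KLunbounded}, and
$\eta$ is the quantity that enters the bounds of \cite{KL10}. (The
normalization is needed to admit infinitely many paths, since
$h_\ell\leq\log(\pi e\alpha_\ell)$.) Logarithms are natural unless a
base is shown.

\subsection{Channel Capacity}
As in \cite{KLunbounded}, capacity means
\begin{equation}
  C(\SNR)\triangleq\liminf_{n\to\infty}\frac1n\sup I(X_1^n;Y_1^n),
\end{equation}
with the supremum taken over the laws of $X_1^n=(X_1,\ldots,X_n)$ for
which $\sum_{k}\E|X_k|^2\leq n\sigma^2\,\SNR$. All our statements
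concern this quantity, and we do not address coding theorems. Capacity
is \emph{unbounded} if $\sup_{\SNR>0}C(\SNR)=\infty$, and
\emph{bounded} otherwise. The known conditions are as follows.

\begin{theorem}[Koch \& Lapidoth]\label{thm:old}
  With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, capacity is
  bounded if $\liminf_{\ell\to\infty}\alpha_{\ell+1}/\alpha_\ell>0$,
  and it is unbounded if
  \begin{equation}\label{eq:old}
    \lim_{\ell\to\infty}\frac1\ell\log\frac1{\alpha_\ell}=\infty.
  \end{equation}
\end{theorem}
\begin{proof}
  See \cite[Thm.~1]{KLbounded} and \cite[Thm.~2]{KLunbounded}.
\end{proof}

\subsection{Main Results}
For a finite set $\cD\subset\NN$ let
$\eps(\cD)\triangleq\sum_{\ell\in\NN\setminus\cD}\alpha_\ell$. An
\emph{octave} is an interval $[2^i,2^{i+1})$, $i\in\NN_0$. Given an
integer $K\geq2$, call an octave \emph{crowded} if it contains more
than $K$ elements of $\cD$. If there are $u$ crowded octaves, forming
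$r$ maximal runs of consecutive octaves, put
\begin{equation*}
  \tau(\cD,K)\triangleq2^u(2r)^r\qquad(\tau\triangleq1\text{ if }r=0).
\end{equation*}

\begin{theorem}\label{thm:octave}
  Under \eqref{eq:assume}, capacity is unbounded if
  \begin{equation}\label{eq:octave}
    \sup_{\cD,K}\;\frac1{K\log K}\,
    \log\biggl(\frac1{\tau(\cD,K)}\log\frac1{\eps(\cD)}\biggr)=\infty.
  \end{equation}
  Here $K\geq2$, the set $\cD\subset\NN$ is finite with $\eps(\cD)<1$,
  and $1/0=\infty$.
\end{theorem}
\begin{proof}
  See Section~\ref{sec:octave}.
\end{proof}

\begin{corollary}\label{cor:octave}
  Under \eqref{eq:assume}, each of the following implies that capacity
  is unbounded.
  \begin{enumerate}
  \item[i)] For some set $\cE\subset\NN$ with a bounded number of
    elements per octave,
    \begin{equation*}
      \limsup_{L\to\infty}\frac1L
      \log\frac1{\sum_{\ell>L,\,\ell\notin\cE}\alpha_\ell}=\infty.
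    \end{equation*}
  \item[ii)] The variance $\eps_m\triangleq\min_{|\cD|=m}\eps(\cD)$
    left after removing the $m$ strongest echoes satisfies
    \begin{equation*}
      \limsup_{m\to\infty}\frac{\log\log(1/\eps_m)}{\sqrt m\,\log m}=\infty.
    \end{equation*}
  \end{enumerate}
\end{corollary}
\begin{proof}
  For i), let $K\geq2$ bound the number of elements of $\cE$ per
  octave and take $\cD=\{1,\ldots,L\}\cup(\cE\cap[1,L'])$. Then
  $r\leq1$ and $\tau\leq4L$. Let first $L'$ and then $L$ grow. For
  ii), take a minimizing $\cD$ and $K=\lceil\sqrt m\rceil$. Then
  $r\leq u\leq\sqrt m$, so $\log\tau$ and $K\log K$ are both
  $O(\sqrt m\log m)$.
\end{proof}

Part i) with $\cE=\emptyset$ already contains \eqref{eq:old}, and on
$\cE$ the variances need only be summable. Part ii) does not depend on
where the paths lie.

For the next results we compare the variances with an envelope
$e^{-\psi}$. Call $\psi\colon[0,\infty)\to[0,\infty)$ \emph{curved} if
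it is continuous and strictly increasing, if $\psi(0)=0$, and if on
$(0,\infty)$ it is twice continuously differentiable with
$-x^2\psi''(x)/\psi(x)$ lying between two positive constants. The main
example is $\psi(x)=x^\gamma$ with $0<\gamma<1$.

\begin{theorem}\label{thm:curved}
  Assume \eqref{eq:assume}, and let $\alpha_\ell\leq e^{-\psi(\ell)}$,
  $\ell\in\NN_0$, for a curved $\psi$. Suppose that there is a
  $c\in(0,1)$ such that, for infinitely many $R\in\NN$ and with
  $N\triangleq|\cL\cap[0,4R]|$,
  \begin{enumerate}
  \item[a)] $N\leq\sqrt{\psi(R)}/c$;
  \item[b)] at least $cN$ delays $\ell\in[R,2R]$ satisfy
    $\alpha_\ell\geq ce^{-\psi(\ell)}$ and are at distance at least
    $cR/N$ from every other path.
  \end{enumerate}
  Then capacity is unbounded.
\end{theorem}
\begin{proof}
  See Section~\ref{sec:curved}.
\end{proof}

For instance, capacity is unbounded if the paths lie at the cubes and
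$\alpha_{j^3}=e^{-j^2}$, although these variances decay only like
$\exp(-\ell^{2/3})$.

By a \emph{random channel} with envelope $\psi$ and probabilities
$\{q_\ell\}$ we mean the following. The set $\cL$ contains $0$ and
contains each $\ell\in\NN$ independently with probability $q_\ell$,
and $\alpha_\ell=e^{-\psi(\ell)}$ for $\ell\in\cL$. The set $\cL$ is
drawn once and is known to both terminals. ``Almost surely'' means for
almost every $\cL$ and for all gain processes that have these
variances and satisfy \eqref{eq:assume}.

\begin{theorem}\label{thm:converse}
  Let either $\psi$ be curved and $w(x)\triangleq x/\sqrt{\psi(x)}$,
  or $\psi(x)=bx$ with $b>0$ and $w(x)\triangleq x$. If
  \begin{equation}
    q_\ell\geq\frac{(\log\ell)^6}{w(\ell)}\qquad\text{for all large }\ell,
  \end{equation}
  then the capacity of the random channel is almost surely bounded.
\end{theorem}
\begin{proof}
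  See Section~\ref{sec:converse}.
\end{proof}

Thus, under a curved envelope, $\sqrt{\psi(R)}$ well-separated paths
up to delay $R$ give unbounded capacity, while
$\sqrt{\psi(R)}(\log R)^6$ random ones give bounded capacity. For
power laws we obtain an exact criterion, boundary cases included.

\begin{corollary}\label{cor:phase}
  Consider the random channel with $\psi(x)=x^\gamma$, $\gamma>0$, and
  $q_\ell=\ell^{d-1}$, $0<d\leq1$. Then, almost surely,
  \begin{equation}
    \Bigl(\sup_{\SNR>0}C(\SNR)=\infty\Bigr)
    \iff\bigl(\gamma>1\ \text{ or }\ 2d\leq\gamma<1\bigr).
  \end{equation}
\end{corollary}
\begin{proof}
  The case $\gamma>1$ follows from \eqref{eq:old}, and the cases
  $\gamma=1$ and $\gamma<\min\{1,2d\}$ from
  Theorem~\ref{thm:converse}. Let $2d\leq\gamma<1$. By the strong law
  of large numbers $N\sim(4R)^d/d$, which gives a) in
  Theorem~\ref{thm:curved}. Count the paths in $[R,2R]$ that have no
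  other path within distance $R^{1-d}$. For large $R$ the mean of this
  count is at least $R(2R)^{d-1}\bigl(1-(R/2)^{d-1}\bigr)^{2R^{1-d}}$,
  which is of order $R^d$. Its variance is $O(R^d)$, because the
  indicators of two delays more than $2R^{1-d}$ apart are independent,
  and the product of any two distinct indicators has mean at most
  $R^{2d-2}$. Chebyshev's inequality and the Borel--Cantelli lemma now
  give b) for all large powers of two $R$.
\end{proof}

Theorem~\ref{thm:converse} also limits conditions that ignore the
location of the paths. Take $\psi(x)=x$ and
$q_\ell=\min\{1,(\log\ell)^6/\ell\}$. Almost surely there are
$O((\log L)^7)$ paths up to delay $L$, so $\log\log(1/\eps_m)$ is at
least of order $m^{1/7}$, and yet capacity is bounded. Hence
$\sqrt m\log m$ in Corollary~\ref{cor:octave} cannot be replaced by
$m^\theta$ for any $\theta<1/7$.

\section{Proof of Theorem \ref{thm:octave}}\label{sec:octave}
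Section~\ref{sub:lower} reduces achievability to a problem of power
allocation, and Section~\ref{sub:unbounded} solves that problem under
\eqref{eq:octave}.

\subsection{Capacity Lower Bound}\label{sub:lower}
A \emph{schedule} consists of powers $p_j\geq0$, $j\in\ZZ$, and of a
delay $\ell(j)\in\cL$ for every $j$ with $p_j>0$, both periodic in
$j$. For such $j$ we call $(j,k)$, $k=j+\ell(j)$, a \emph{link} with
input $j$ and output $k$. The \emph{density} of the schedule is the
fraction of $j$ with $p_j>0$. The schedule has \emph{margin} $\Gamma$
if every link satisfies
\begin{equation}\label{eq:margin}
  \alpha_{k-j}\,p_j>\Gamma\sum_{i\leq k,\;i\neq j}\alpha_{k-i}\,p_i.
\end{equation}
We call the left-hand side the \emph{signal} and the sum the
\emph{interference}. The next lemma adapts the log-uniform signaling
of \cite{L05,KLunbounded} to links of arbitrary delay.

\begin{lemma}\label{lem:schedule}
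  If there is a schedule of density $\rho$ and margin $\Gamma>1$, then
  \begin{equation*}
    \sup_{\SNR>0}C(\SNR)\geq\rho\,(\log\log\Gamma-c_0),
  \end{equation*}
  where $c_0$ depends only on $\eta$.
\end{lemma}
\begin{proof}
  Choose $A$ such that $A\alpha_{k-j}p_j\geq\sigma^2$ for all links.
  Let $X_j=(Ap_je^{U_j})^{1/2}$, where the $U_j$ are independent and
  uniform on $[0,\log\Gamma]$. These inputs are bounded, so they are
  admissible at large SNR. By their independence,
  $I(X_1^n;Y_1^n)\geq\sum I(U_j;Y_k)$, where the sum is over the
  $\rho n+O(1)$ links with $1\leq j\leq k\leq n$.

  For such a link put $G=Y_k/(\sqrt{\alpha_{k-j}}X_j)$. By
  \eqref{eq:margin} we have $\E|G|^2\leq3$. Conditioning on the
  inputs, the noise, and the other paths gives $h(G)\geq\eta$.
  Bounding $h(G)$ by the cross-entropy with the density proportional
  to $e^{-|z|^2}\max\{1,1/|z|\}$ on $\mathbb C$ yields
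  \begin{equation*}
    \eta\leq h(G)\leq\text{const}+\E|G|^2-\E\log^+(1/|G|).
  \end{equation*}
  Hence $\E\bigl|\log|G|^2\bigr|$ is bounded in terms of $\eta$. Since
  the Laplace law maximizes entropy for a given absolute moment,
  $h(\log|G|^2)\leq c_0$. Finally, $\log|Y_k|^2-U_j$ differs from
  $\log|G|^2$ by a constant, so
  $I(U_j;Y_k)\geq h(U_j)-h(\log|G|^2)\geq\log\log\Gamma-c_0$.
\end{proof}

\subsection{Unbounded Capacity}\label{sub:unbounded}
Fix $\cD$, $K$, and $\eps\in(0,1)$ with $\eps\geq\eps(\cD)$, and put
$B=\eps^{-1/\tau}$. By \eqref{eq:octave} we can make
$\log\log B/(K\log K)$ as large as we wish. All links will have delay
zero. We overpower the delays in crowded octaves and avoid the other
delays of $\cD$.

For the crowded octaves we use a lexicographic version of the
increasing powers of \cite{KLunbounded}. Let $[2^{a_s},2^{b_s})$,
$s=1,\ldots,r$, be the runs in increasing order. For $j\in\ZZ$ define
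\begin{equation*}
  Q_s=2r\,2^{b_s-a_s},\qquad
  d_s(j)=\lfloor j/2^{a_s}\rfloor\bmod Q_s,\qquad
  f(j)=\sum_{s=1}^r d_s(j)\prod_{s'<s}Q_{s'}.
\end{equation*}
Then $0\leq f\leq\prod_sQ_s-1=\tau-1$. Call $j$ \emph{safe} if
$d_s(j)\geq2^{b_s-a_s}$ for every $s$. The safe integers have density
at least $1/2$. If $j$ is safe and $0<\ell<2^{b_s}$, then
$d_s(j-\ell)\leq d_s(j)$, with strict inequality if
$\ell\geq2^{a_s}$. So if $\ell$ lies in the $s$-th run, then
subtracting $\ell$ from $j$ lowers the $s$-th digit and raises no
higher digit. Therefore
\begin{equation}\label{eq:digit}
  f(j-\ell)\leq f(j)-1\qquad\text{for $j$ safe and $\ell$ in a crowded octave.}
\end{equation}

For the other octaves we use a theorem of Peres \& Schlag
\cite[Thm.~3.1]{PS10}: if an increasing sequence of positive integers
satisfies $n_{i+M}>2n_i$ for all $i$, where $M\geq4$, then some real
$\theta$ satisfies $\|n_i\theta\|\geq1/(240M\log_2M)$ for all $i$.
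Here $\|\cdot\|$ is the distance to $\ZZ$. An interval $[x,2x]$ meets
at most two octaves, so the theorem applies with $M=2K$ to the
elements of $\cD$ outside the crowded octaves. As these are finitely
many, some rational $\theta$ satisfies
$\|\ell\theta\|\geq\delta\triangleq1/(480M\log_2M)$ for all of them.

Following Katznelson \cite{K01}, fix a half-open arc of length
$\delta$ in $\mathbb R/\ZZ$. Call $j$ \emph{active} if it is safe and
$j\theta$ lies in the arc. The active set is periodic, and by
averaging over the arc we may assume that it has density at least
$\delta/2$. No two active integers differ by an element of $\cD$
outside the crowded octaves.

Let $p_j=B^{f(j)}$ for active $j$, and $p_j=0$ otherwise. By
\eqref{eq:digit}, the interference at an active $j$ is at most
\begin{equation*}
  \alpha p_j/B+\eps B^{\tau-1}\leq(\alpha+1)p_j/B.
\end{equation*}
The schedule thus has margin $\sqrt B$ once
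$\sqrt B>(\alpha+1)/\alpha_0$. For large $B$,
Lemma~\ref{lem:schedule} gives
$\sup C\geq\frac\delta2(\log\log\sqrt B-c_0)$. Since
$1/\delta=O(K\log K)$, this can be made arbitrarily large.\qed

\section{Proof of Theorem \ref{thm:curved}}\label{sec:curved}
The idea is as follows. If the input at time $-a$ has log-power
$\psi(2a)/2$, then under the envelope it arrives at time $b$ with
log-power $\psi(2a)/2-\psi(a+b)$. By concavity this is largest at
$a=b$, so each output is dominated by inputs near its mirror image.
(Nested pairings of this kind are familiar from transport problems
with concave costs \cite{M99}.) One such arrangement uses only a small
fraction of the time, and we shall superpose many of them at widely
different scales.

We first note that for a curved $\psi$ there are
$0<\gamma_1\leq\gamma_2<1$ with
\begin{equation}\label{eq:scaling}
  \lambda^{\gamma_1}\psi(x)\leq\psi(\lambda x)\leq\lambda^{\gamma_2}\psi(x),
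  \qquad\lambda\geq1,\ x>0.
\end{equation}
Indeed, let $-x^2\psi''\geq\gamma_1\psi$. Then
$\psi'(x)\geq\int_x^\infty\gamma_1\psi(x)s^{-2}\,ds=\gamma_1\psi(x)/x$.
The function $\psi(s)-s\psi'(s)$ is nonnegative, and on $[x/2,x]$ its
derivative is at least $\gamma_1\psi(s)/s\geq\gamma_1\psi(x)/x$. Thus
$\gamma_1\leq x\psi'(x)/\psi(x)\leq1-\gamma_1/2$, which gives
\eqref{eq:scaling} and shows that $\psi'(x)\to0$ as $x\to\infty$.

\begin{lemma}\label{lem:step}
  Under the assumptions of Theorem~\ref{thm:curved}, for every
  $\Gamma>1$ there is a $\zeta_0>0$ with the following property. If
  there is a schedule of margin $\Gamma$ and density $\rho<1/8$, then
  there is one of margin $\Gamma$ and density at least $\rho+\zeta_0$.
\end{lemma}

Starting from the schedule without links, finitely many applications
of Lemma~\ref{lem:step} give density at least $1/8$. Since $\Gamma$ is
arbitrary, Theorem~\ref{thm:curved} follows from
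Lemma~\ref{lem:schedule}.

The rest of this section proves Lemma~\ref{lem:step}. We fix $\Gamma$
and the given schedule, whose links we call \emph{old}, and let
$R\to\infty$ through the values for which a) and b) hold. By b) there
are infinitely many paths, so $N\to\infty$. By a), $N=O(\sqrt R)$.

\subsection{Choice of the Schedule}
Put $g=\lfloor cR/N\rfloor$ and $\kappa=g^2\psi(R)/R^2$. For large $R$
we have $g\geq cR/(2N)$, and so $\kappa\geq c^4/4$ by a). By Taylor's
theorem there are $c_1,c_2>0$, depending only on $\psi$, such that
$\Delta(a,b)\triangleq\psi(a+b)-\frac12\psi(2a)-\frac12\psi(2b)$
satisfies
\begin{equation}\label{eq:Delta}
  c_1\kappa\frac{(a-b)^2}{g^2}\leq\Delta(a,b)\leq
  c_2\kappa\frac{(a-b)^2}{g^2},\qquad a,b\in[R/4,2R].
\end{equation}
Choose an integer $M\geq8$, depending only on $\Gamma$, $c$, and
$\psi$, such that
\begin{equation}\label{eq:M}
  c_1\kappa x^2/4\geq c_2\kappa+x+\log(16\Gamma/c^2)
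  \qquad\text{for all }x\geq M/4,\ \kappa\geq c^4/4.
\end{equation}
Define a guard length and an offset by
\begin{equation*}
  m_0=g/\sqrt N,\qquad D=c_2\kappa+(\log R)^2.
\end{equation*}
Concavity gives $\psi(m_0)\geq\psi(R)m_0/R$. It follows that
$\kappa/\psi(m_0)\leq1/\sqrt N$ and, by a), that
$\psi(m_0)\geq\frac12c^{5/2}\psi(R)^{1/4}$. Hence
\begin{equation}\label{eq:orders}
  m_0\to\infty,\qquad D=o(\psi(m_0)),\qquad Nm_0=o(R).
\end{equation}

The delays in b) are at least $g$ apart, so for any $\ell'$ the sum of
$e^{-|\ell-\ell'|/g}$ over these delays $\ell$ is less than $4$. By
Markov's inequality, at least half of them satisfy
\begin{equation}\label{eq:local}
  \sum_{\ell'\in\cL\cap[0,4R]}e^{-|\ell-\ell'|/g}\leq8/c.
\end{equation}
Keeping every $M$-th of the latter, we obtain a set $\cE$ of at least
$cN/(2M)$ delays that are at least $Mg$ apart. For each $\ell\in\cE$
choose a \emph{cluster} of $g$ consecutive integers $a$ with
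$|a-\ell/2|\leq g/2$. The \emph{new} links are the pairs $(-a,b)$,
$b=\ell-a$, and their translates by $8R\ZZ$. For large $R$ they
satisfy $a,b\in[R/4,2R]$ and $|a-b|\leq g$. Different clusters are at
least $Mg/2-g\geq Mg/4$ apart. The density of the new links is
\begin{equation}\label{eq:zeta}
  \zeta=\frac{|\cE|g}{8R}\geq\frac{c^2}{32M}.
\end{equation}

Let $T$ be the $8R$-periodic function with $T(x)=x$ on $[-2R,2R]$ and
$T(x)=4R-x$ on $[2R,6R]$, and let
\begin{equation*}
  \Phi(x)=-\tfrac12\sgn(T(x))\,\psi(2|T(x)|).
\end{equation*}
Since $T$ is $1$-Lipschitz, we have for $j\leq k$ and $m=k-j$
\begin{equation}\label{eq:Phi}
  \Phi(j)-\Phi(k)\leq
  \begin{cases}
    \psi(m),&\text{if }T(j)<0<T(k),\\
    \frac12\psi(2m)\leq\vartheta\psi(m),&\text{otherwise,}
  \end{cases}
\end{equation}
where $\vartheta=2^{\gamma_2-1}<1$. The first case follows from
concavity. In the second case either the left-hand side is
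nonpositive, or $T(j)$ and $T(k)$ lie on the same side of zero and we
use the subadditivity of $\psi$.

Call a time \emph{free} if it is at distance at least $m_0$ from all
new inputs, all new outputs, and all zeros of $T$. Put $F=\Phi$ at new
inputs and outputs, and $F=\Phi+D\sgn T$ at free times. A new input
$j$ gets the power $e^{F(j)}$. An old link $(j,k)$ is retained if both
$j$ and $k$ are free, and its power is then multiplied by $e^{F(j)}$.
All other powers are zero. The resulting schedule is periodic.

\subsection{Margin}
\emph{Distant interference.} Let $k$ be an output and $j=k-m$ an input
of the resulting schedule. Call $j$ \emph{distant} from $k$ if
$m\geq m_0$ and at least one of the two is old, or if $m\geq8R$ and
both are new. We claim that then, for large $R$,
\begin{equation*}
  F(j)-F(k)\leq\psi(m)-D.
\end{equation*}
If one of them is old and $T(j)<0<T(k)$, then the offsets lower
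$\Phi(j)-\Phi(k)$ by at least $D$, and the claim follows from
\eqref{eq:Phi}. If one of them is old and we are in the second case of
\eqref{eq:Phi}, then $F(j)-F(k)\leq\vartheta\psi(m)+2D$. If both are
new, then $F(j)-F(k)\leq\psi(4R)\leq2^{-\gamma_1}\psi(m)$. In the last
two cases the claim follows from \eqref{eq:orders}.

For $m\geq R^2$ we have in addition
$F(j)-F(k)\leq\psi(4R)+2D\leq\psi(m)/2-D$, by \eqref{eq:scaling}.
Therefore, uniformly in $k$,
\begin{equation}\label{eq:distant}
  \sum_{j\text{ distant}}\alpha_{k-j}e^{F(j)-F(k)}
  \leq e^{-D}\Bigl(R^2+\sum_{m\geq R^2}e^{-\psi(m)/2}\Bigr)
  =o\bigl(e^{-c_2\kappa}\bigr).
\end{equation}
The old powers are bounded independently of $R$, so the distant
interference at $k$ is $o(e^{-c_2\kappa})\,e^{F(k)}$. From now on we
measure all powers received at $k$ in units of $e^{F(k)}$.

\emph{New links.} Consider the link $(-a,b)$ of delay $\ell\in\cE$. By
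b) and \eqref{eq:Delta}, its signal is at least
$ce^{-\Delta(a,b)}\geq ce^{-c_2\kappa}$. The only interfering inputs
that are not distant are the new inputs $-a'$ of the same period. Such
an input arrives with delay $\ell'=\ell+a'-a\leq4R$. If $a'\neq a$ is
in the cluster of $a$, then $0<|\ell'-\ell|<g$, so $\ell'\notin\cL$ by
b). Otherwise $x=|\ell'-\ell|/g\geq M/4\geq2$, and
$|a'-b|\geq(x-1)g\geq xg/2$. By \eqref{eq:Delta} and \eqref{eq:M} the
input then contributes at most
\begin{equation*}
  e^{-\Delta(a',b)}\leq\frac{c^2}{16\Gamma}\,e^{-c_2\kappa}\,e^{-|\ell'-\ell|/g},
\end{equation*}
and it contributes only if $\ell'\in\cL$. By \eqref{eq:local} these
contributions sum to at most $ce^{-c_2\kappa}/(2\Gamma)$. Together
with \eqref{eq:distant} this proves \eqref{eq:margin} for large $R$.

\emph{Old links.} Let $k$ be a retained old output. An input $j=k-m$
that is not distant has $m<m_0$. It is therefore old, and
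$|T|\geq m_0$ on all of $[j,k]$. So $F(j)-F(k)=\Phi(j)-\Phi(k)$, and
\begin{equation*}
  |F(j)-F(k)|\leq m\psi'(2m_0),\qquad
  \alpha_me^{F(j)-F(k)}\leq e^{-(1-\vartheta)\psi(m)}.
\end{equation*}
The first bound tends to zero for each fixed $m$, and the second is
summable in $m$. By dominated convergence and \eqref{eq:distant}, the
interference is at most its value in the old schedule plus $o(1)$,
uniformly in $k$. The old delays are bounded, so the signal tends to
its old value. By periodicity the old schedule involves only finitely
many strict inequalities \eqref{eq:margin}. They therefore persist for
large $R$.

\subsection{Density}
In each period of length $8R$, the times that are not free lie in
$O(N)$ intervals of total length at most $2|\cE|g+O(Nm_0)$. An
interval of length $\Lambda$ contains the inputs of at most
$\rho\Lambda+O(1)$ old links, and likewise the outputs. By
\eqref{eq:orders}, the discarded links have density at most
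$4\rho\zeta+o(1)$. Since $\rho<1/8$, the resulting density is at least
$\rho+\zeta/2-o(1)$. By \eqref{eq:zeta}, Lemma~\ref{lem:step} holds
with $\zeta_0=c^2/(100M)$.\qed

\section{Proof of Theorem \ref{thm:converse}}\label{sec:converse}
For inputs $x_1,\ldots,x_n$ put $p_j=|x_j|^2/\sigma^2$, with $p_j=0$
for $j\notin[1,n]$, and
\begin{equation*}
  V_k=1+\sum_{j\leq k}\alpha_{k-j}p_j,\qquad y_k=\log V_k,\qquad1\leq k\leq n.
\end{equation*}
We shall show that $O(n)$ nats describe $y=(y_1,\ldots,y_n)$ up to a
bounded error. Section~\ref{sub:mixing} isolates the one property of
$\cL$ that we need, and Section~\ref{sub:received} draws two
consequences from it. The description is constructed in
Section~\ref{sub:cover} and applied in Section~\ref{sub:bounded}.

In this section $R$ and $W$ are powers of two and $R$ is large. A
\emph{block} of length $W$ is a set $\{iW+1,\ldots,(i+1)W\}$,
$i\in\ZZ$. Let $W_0=W_0(R)$ be the power of two in
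$(w(R)/32,w(R)/16]$. For large $R$ we have
$\text{const}\cdot\sqrt R\leq w(R)\leq R$, so $1\leq W_0\leq R/16$.
Constants may depend on the channel, but not on $n$, $R$, or the
inputs.

\subsection{A Property of Random Delays}\label{sub:mixing}
The following lemma combines a standard Fourier estimate for random
sets with the expander mixing argument \cite{AC88}.

\begin{lemma}\label{lem:mixing}
  There is a constant $c_3>0$ such that, with
  \begin{equation*}
    \mu=\mu(R,W)\triangleq c_3\sqrt{Ww(R)}\,(\log R)^{-5/2},
  \end{equation*}
  the following holds almost surely for all large $R$ and all
  $W\in[W_0,R/16]$. Let $I,I'$ be blocks of length $W$ with
  $I'-I\subset[R/4,4R]$, and let $f\colon I\to[0,1]$ satisfy
  $\sum_jf(j)\geq\mu$. Then fewer than $\mu$ of the $k\in I'$ satisfy
  $\sum_{j:\,k-j\in\cL}f(j)<\log R$.
\end{lemma}
\begin{proof}
  For a suitable constant $c'>0$, the number $q=c'(\log R)^6/w(R)$ is
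  at most $q_\ell$ for all $\ell\in[R/4,4R]$. Realize $\cL$ as
  $\{0\}\cup\{\ell:U_\ell\leq q_\ell\}$ with independent $U_\ell$
  uniform on $[0,1]$, and let $\xi_\ell$ be the indicator of
  $U_\ell\leq q$. For an interval $J\subset[R/4,4R]$ of $2W-1$
  integers put
  \begin{equation*}
    P_J(\theta)=\sum_{\ell\in J}(\xi_\ell-q)e^{2\pi\mathrm i\ell\theta}.
  \end{equation*}
  We have $qW\geq\log R$. So by Bernstein's inequality there is an
  absolute constant $A\geq1$ such that, for each $\theta$,
  $|P_J(\theta)|\leq A\sqrt{qW\log R}$ except with probability
  $O(R^{-6})$. Take a union bound over $R^3$ equally spaced values of
  $\theta$ and over the $O(R\log R)$ pairs $(W,J)$, and note that
  $|P_J'|=O(R^2)$. By the Borel--Cantelli lemma, almost surely
  $\sup_\theta|P_J(\theta)|\leq2A\sqrt{qW\log R}$ for all large $R$
  and all $(W,J)$.

  Define $c_3$ by $\mu=4A\sqrt{W\log R/q}$. Let $B\subset I'$ with
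  $|B|\geq\mu$, and write $s=\sum_jf(j)\geq\sum_jf(j)^2$. Parseval's
  identity with $J=I'-I$ gives
  \begin{equation*}
    \sum_{k\in B}\sum_{j\in I}f(j)\xi_{k-j}
    \geq qs|B|-2A\sqrt{qW\log R}\sqrt{s|B|}
    \geq\tfrac12qs|B|\geq|B|\log R.
  \end{equation*}
  Hence some $k\in B$ has $\sum_{j:\,k-j\in\cL}f(j)\geq\log R$.
\end{proof}

From now on $\cL$ is a fixed set for which the conclusion of
Lemma~\ref{lem:mixing} holds.

\subsection{Two Bounds on the Received Power}\label{sub:received}
The first bound says that, with few exceptions, the received log-power
cannot fall faster than linearly. Put $\beta=2\psi(1)$.

\begin{lemma}\label{lem:mark}
  For large $R$ and any inputs, one can mark $O(n(\log R)^{-3/2})$
  input times and output times in $[1,n]$ so that
  $V_k\geq p_je^{-\beta(k-j)}$ for every unmarked input $j$ and every
  unmarked output $k\geq j+R$.
\end{lemma}
\begin{proof}
  Let $R'\in[R,n]$ be a power of two, $W=R'/16$, and $\mu=\mu(R',W)$.
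  Note that $1\leq\mu=O(R'(\log R')^{-5/2})$. In each block $I$ of
  length $W$ that meets $[1,n]$, mark $\lceil\mu\rceil$ inputs of
  largest power. In each of the $O(1)$ blocks $I'$ for which $I'-I$
  meets $[R',2R')$, mark the outputs that no path connects to one of
  these $\lceil\mu\rceil$ inputs. By Lemma~\ref{lem:mixing} there are
  fewer than $\mu$ such outputs in $I'$. This makes
  $O(n(\log R')^{-5/2})$ marks, and summing over $R'$ gives the stated
  number.

  Let $j$ and $k$ be unmarked with $R'\leq k-j<2R'$. The block of $j$
  contains a $j'$ with $p_{j'}\geq p_j$ and $k-j'\in\cL$. The claim
  follows since $\psi(k-j')\leq\psi(1)(k-j')\leq\beta(k-j)$.
\end{proof}

The second bound says that few inputs supply a large share of a much
later output. Define
\begin{equation}\label{eq:sens}
  s_j=\max_{j+R\leq k\leq n}\frac{\alpha_{k-j}p_j}{V_k},
\end{equation}
with $s_j=0$ if the range is empty.

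\begin{lemma}\label{lem:sens}
  For large $R$ and any inputs, $\sum_js_j=O(n(\log R)^{-3/2})$.
\end{lemma}
\begin{proof}
  Let $s_j'$ be the maximum in \eqref{eq:sens} restricted to
  $k-j<2R$. By summing over powers of two, it suffices to show that
  $\sum_js_j'=O(n(\log R)^{-5/2})$ for $R\leq n$. For each $j$ with
  $s_j'>0$, put the mass $s_j'$ at one point $(j,k)$ at which this
  maximum is attained. The points with a given $j$ have total mass at
  most $1$, and so do the points with a given $k$.

  A \emph{square} of side $W\in[W_0,R/16]$ is a product
  $Q=I\times(I+\ell_0)$ of two blocks of length $W$. We call $\ell_0$
  its \emph{diagonal}, and we call $Q$ \emph{heavy} if its mass is at
  least $2\mu(R,W)$. Only the $O(R/W)$ diagonals in $(R-W,2R+W)$ carry
  mass.

  Fix $W$ and such a diagonal $\ell_0$, and write $w=w(R)$. Let
  $\theta=\psi'(\ell_0)$ and
  $\chi(\ell)=\psi(\ell_0)+\theta(\ell-\ell_0)-\psi(\ell)$. Then
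  \begin{equation*}
    c_4(\ell-\ell_0)^2/w^2\leq\chi(\ell)\leq c_5(\ell-\ell_0)^2/w^2,
    \qquad\ell\in[R/4,4R],
  \end{equation*}
  with constants $c_4,c_5>0$ if $\psi$ is curved, and $c_4=c_5=0$ if
  $\psi$ is linear. With
  $\tilde p_j=p_je^{\theta(j+\ell_0)-\psi(\ell_0)}$ and
  $\tilde V_k=V_ke^{\theta k}$ we have
  \begin{equation}\label{eq:tilt}
    \frac{\alpha_{k-j}p_j}{V_k}=e^{\chi(k-j)}\frac{\tilde p_j}{\tilde V_k},
    \qquad k-j\in\cL.
  \end{equation}
  For a heavy square $Q$ on this diagonal, let $\nu(Q)$ be a median of
  $\tilde V_k$ with respect to the mass in $Q$.

  Let $Q=I\times I'$ and $Q'=Q+(z,z)$ be heavy, where $|z|\leq R/2$
  and $z=0$ is allowed. By symmetry we may assume
  $\nu(Q)\geq\nu(Q')$. Put $f(j)=s_j'$ if the point $(j,k)$ of $j$
  lies in $Q$ and has $\tilde V_k\geq\nu(Q)$, and $f(j)=0$ otherwise.
  Then $\sum_jf(j)\geq\mu$, and by \eqref{eq:tilt}
  \begin{equation*}
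    \tilde p_j\geq f(j)\,\nu(Q)\,e^{-c_5W^2/w^2}.
  \end{equation*}
  Since each $k$ carries mass at most $1$, at least $\mu$ outputs
  $k\in I'+z$ have $\tilde V_k\leq\nu(Q')$. As
  $I'+z-I\subset[R/4,4R]$, Lemma~\ref{lem:mixing} shows that one of
  them satisfies $\sum_{j:\,k-j\in\cL}f(j)\geq\log R$. Summing
  \eqref{eq:tilt} over $j\in I$ for this $k$ gives
  \begin{equation}\label{eq:two}
    1\geq(\log R)\exp\biggl(\frac{c_4\bigl((|z|-W)^+\bigr)^2-c_5W^2}{w^2}\biggr).
  \end{equation}

  With $z=0$, \eqref{eq:two} shows that no square of side $W_0$ is
  heavy. For linear $\psi$ this is the only side, since $W_0=R/16$.
  For curved $\psi$ and any $W$, \eqref{eq:two} forces $|z|=O(W)$.
  Each diagonal then has $O(1)$ heavy squares in every stretch of
  length $R/2$. In both cases there are $O(n/W)$ heavy squares of side
  $W$.

  Start with the $O(n/R)$ squares of side $R/16$ that carry mass, and
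  keep splitting every heavy square into four. The process stops at
  side $W_0$ at the latest. It leaves all the mass in squares that are
  not heavy, $O(n/W)$ of them of side $W$. Hence
  \begin{equation*}
    \sum_js_j'\leq\sum_{W\geq W_0}O\Bigl(\frac nW\Bigr)\mu(R,W)
    =O\bigl(n(\log R)^{-5/2}\bigr)\sum_{W\geq W_0}\sqrt{\frac wW}
    =O\bigl(n(\log R)^{-5/2}\bigr).\qedhere
  \end{equation*}
\end{proof}

\subsection{Describing the Received Power}\label{sub:cover}
Let $\cY_n$ be the set of vectors $y$ produced by inputs with
$1+\sum_jp_j\leq e^n$. Since $\alpha_\ell\leq1$, we have
$\cY_n\subset[0,n]^n$. Balls and Lipschitz constants refer to the
maximum norm.

\begin{lemma}\label{lem:cover}
  There are constants $c_6$ and $t_0$ such that, for every $n$, the
  set $\cY_n$ is covered by at most $e^{c_6n}$ balls of radius $t_0$.
\end{lemma}
\begin{proof}
  We use chaining. Let $R=2^r$ and $t=R^2\leq n$, where $r$ is at
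  least a large constant $r_0$. We shall show that the part of $\cY_n$
  in any ball of radius $4t$ is covered by
  \begin{equation}\label{eq:refine}
    \exp\bigl(O\bigl(n\,r^{-3/2}(\log r)^2\bigr)\bigr)
  \end{equation}
  balls of radius $t$. This proves the lemma with $t_0=4^{r_0}$: for
  the largest admissible $r$ a single ball of radius $4t$ covers
  $\cY_n$, and $\sum_rr^{-3/2}(\log r)^2<\infty$. (For $n<t_0$ one
  ball suffices.) So fix $y\in\cY_n$ and inputs that produce it, and
  mark times according to Lemma~\ref{lem:mark}.

  \emph{Short delays.} For $k\leq n$ let $G_k$ be the maximum of $0$
  and of the numbers $\log p_j-\beta(k-j)$, where $j\in[1,k]$ is an
  unmarked input. Then $0\leq G_k\leq n$ and $G_k\geq G_{k-1}-\beta$,
  so $G$ has total variation at most $(1+2\beta)n$. Call a block of
  length $R$ \emph{quiet} if $G$ varies by at most $t/4$ over that
  block and the preceding one together. Only $O(n/t)$ blocks are not
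  quiet, and they contain $O(n/R)$ outputs.

  Call an output $k$ \emph{local} if it is unmarked, lies in a quiet
  block, and satisfies $\alpha_{k-j}p_j\geq V_k/(3R)$ for some
  unmarked input $j$ with $0\leq k-j<R$. A local output $k^*$
  satisfies $y_{k^*}\leq G_{k^*}+\beta R+\log(3R)$. By
  Lemma~\ref{lem:mark}, every unmarked output $k$ satisfies
  $y_k\geq G_{k-R}-\beta R$. For large $r_0$ it follows that
  \begin{equation}\label{eq:short}
    y_{k^*}\leq y_k+t/2\qquad
    \text{if $k^*$ is local and $k$ is unmarked and in the same block.}
  \end{equation}

  \emph{Long delays.} For $j\in[1,n]$ let
  \begin{equation*}
    u_j=\min\{y_k+\psi(k-j):k\leq n,\ k-j\in\cL\},
  \end{equation*}
  so $u_j\geq\log p_j$. If $s_j>0$, let $v_j$ be the same minimum
  restricted to $k-j\geq R$, so $s_j=p_je^{-v_j}$. We sample the
  inputs according to $s_j$, as in the sensitivity sampling of
  Langberg \& Schulman \cite{LS10}. Let $M=24\log r$, and let the set
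  $J$ contain each $j$ independently with probability
  $\min\{1,Ms_j\}$. For $s_j>0$ and $j\leq k-R$ put
  $b_{kj}=\alpha_{k-j}e^{v_j}/V_k\in[0,1]$, and otherwise put
  $b_{kj}=0$. Define
  \begin{equation*}
    S_k=\sum_{j\in J}b_{kj},\qquad
    \phi_k=\sum_jb_{kj}s_j=\frac1{V_k}\sum_{j\leq k-R}\alpha_{k-j}p_j\leq1.
  \end{equation*}
  Say that $k$ \emph{fails} if $S_k>R$, or if $\phi_k\geq1/3$ and
  $S_k<1/6$. The first event has probability at most $M/R$, since
  $\E S_k\leq M$. Now let $\phi_k\geq1/3$. If the $j$ with
  $Ms_j\geq1$ contribute at least $1/6$ to $\phi_k$, then always
  $S_k\geq1/6$. Otherwise $\E S_k\geq M/6$. Since $1-e^{-b}\geq b/2$
  on $[0,1]$, we then have $\E e^{-S_k}\leq e^{-M/12}=r^{-2}$, and
  $S_k<1/6$ has probability at most $2r^{-2}$. By Lemma~\ref{lem:sens}
  we can therefore fix $J$ such that $|J|$ plus the number of failing
  outputs is $O(nr^{-3/2}\log r)$.

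  \emph{The description.} Call an output \emph{exceptional} if it is
  marked, fails, or lies in a block that is not quiet. We record four
  lists of positions, each position with a value:
  \begin{enumerate}
  \item the exceptional outputs $k$, with $y_k$;
  \item one local output $k^*$ from each block that has one, with
    $y_{k^*}$;
  \item the marked inputs $j$, with $u_j$;
  \item the inputs $j\in J$, with $v_j$.
  \end{enumerate}
  Together the lists have at most $\delta n$ entries, where
  $\delta=\text{const}\cdot r^{-3/2}\log r\leq1$. From them we form an
  estimate $\hat y$. For exceptional $k$ let $\hat y_k=y_k$. For every
  other $k$ let $\hat y_k$ be the largest of
  \begin{equation}\label{eq:four}
    0,\qquad y_{k^*},\qquad
    \max_{j\text{ marked},\;k-j\in\cL}\bigl(u_j-\psi(k-j)\bigr),\qquad
    \log\sum_{j\in J,\;j\leq k-R}\alpha_{k-j}e^{v_j}.
  \end{equation}
  Here $k^*$ is the listed local output in the block of $k$, and
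  missing terms count as $-\infty$.

  The first and third terms are at most $y_k$. The second is at most
  $y_k+t/2$ by \eqref{eq:short}. The fourth equals
  $y_k+\log S_k\leq y_k+\log R$. For a lower bound, note that at least
  a third of $V_k$ comes from the noise, from the delays below $R$, or
  from the remaining delays. In the first case $0\geq y_k-\log3$. In
  the last case the fourth term is at least $y_k-\log6$. In the middle
  case $\alpha_{k-j}p_j\geq V_k/(3R)$ for some $j$ with
  $0\leq k-j<R$. If this $j$ is marked, then the third term is at
  least $y_k-\log(3R)$. If not, then $k$ is local, and
  \eqref{eq:short} with the roles exchanged gives
  $y_{k^*}\geq y_k-t/2$. Thus $|\hat y_k-y_k|\leq t/2$ for all $k$.

  \emph{Counting.} Given its list and position, each recorded value is
  a fixed $1$-Lipschitz function of $y$. If $y$ lies in a given ball
  of radius $4t$, the value therefore lies in a known interval of
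  length $8t$. Round it to one of $8$ points, with error at most
  $t/2$. By \eqref{eq:four}, $\hat y$ is a $1$-Lipschitz function of
  the values, so the rounded lists determine $y$ up to an error $t$.
  The number of possible rounded descriptions is at most
  $\sum_{i\leq\delta n}\binom{4n}i8^i\leq(32e/\delta)^{\delta n}$,
  which proves \eqref{eq:refine}.
\end{proof}

\subsection{Bounded Capacity}\label{sub:bounded}
Let $X_1^n$ satisfy the power constraint, so that $p_j$ and $y_k$ are
now random. Put $n'=\max\{n,\lceil\log(1+\sum_jp_j)\rceil\}$. By
Jensen's inequality, $\E n'\leq n+1+\log(1+n\,\SNR)$. Padding the
input with zeros to length $n'$ leaves $y_1,\ldots,y_n$ unchanged and
gives a vector in $\cY_{n'}$. Let $\Omega$ consist of $n'$ and of the
index of the first ball of Lemma~\ref{lem:cover} that contains this
vector. The entropy of a positive integer variable is at most its
mean, so
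\begin{equation*}
  H(\Omega)\leq(1+c_6)\,\E n'.
\end{equation*}
Given the inputs, $Y_k$ has second moment $\sigma^2e^{y_k}$, and
$\Omega$ determines $y_k$ up to an error $t_0$. Since the Gaussian law
maximizes entropy,
\begin{equation*}
  h(Y_k\mid\Omega)\leq\log(\pi e\sigma^2)+\E y_k+2t_0.
\end{equation*}
In the other direction we use the bound
\begin{equation*}
  h\bigl(Y_k\bigm|X_1^n,Y_1^{k-1}\bigr)\geq\log\sigma^2+\E y_k+\eta
\end{equation*}
of \cite[Eq.~(46) of the arXiv version]{KL10}. It holds for arbitrary
variances, and follows by conditioning on the past gains and applying
the entropy power inequality. As $\Omega$ is a function of $X_1^n$,
\begin{align*}
  I(X_1^n;Y_1^n)&\leq H(\Omega)+h(Y_1^n\mid\Omega)-h(Y_1^n\mid X_1^n)\\
  &\leq(1+c_6)\,\E n'+n\bigl(2t_0+\log(\pi e)-\eta\bigr).
\end{align*}
We divide by $n$ and let $n\to\infty$ to obtain
$C(\SNR)\leq1+c_6+2t_0+\log(\pi e)-\eta$ for every SNR.\qed

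\section{Summary}
Decay faster than exponential is one of several reasons why a
noncoherent multipath channel can have unbounded capacity. Under
\eqref{eq:assume} we have shown the following.
\begin{itemize}
\item Capacity is unbounded under condition \eqref{eq:octave}, which
  is strictly weaker than the condition of \cite{KLunbounded}. In
  particular, a bounded number of paths per octave may have arbitrary
  summable variances.
\item Under a curved envelope $e^{-\psi}$, capacity is unbounded if,
  at infinitely many scales $R$, there are $O(\sqrt{\psi(R)})$ paths up
  to delay $4R$, and a fixed fraction of them lie in $[R,2R]$, are well
  separated, and are close to the envelope.
\item For paths placed at random with probabilities $\ell^{d-1}$ and
  variances $\exp(-\ell^\gamma)$, capacity is almost surely unbounded
  exactly when $\gamma>1$ or $2d\leq\gamma<1$. For $d<1/2$ the answer
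  thus changes three times as $\gamma$ increases.
\end{itemize}
We have not obtained a necessary and sufficient condition for
arbitrary variances. A factor $(\log R)^6$ separates
Theorems~\ref{thm:curved} and \ref{thm:converse}, and the best
exponent of $m$ in Corollary~\ref{cor:octave} is only located between
$1/7$ and $1/2$.

\end{document}
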